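# Finite Length and Exponential Stability of Partial Primal-Dual Gradient Dynamics with Nonsmooth Objectives and Set Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the partial primal-dual gradient dynamics (P-PDGD) solve the convex problem $\min_{x\in X,y\in\Omega} f(x)+h(y)$, s.t. $Ax+By=C$. Wang et al. state exponential convergence when $f$ is smooth and strongly convex, $h$ is $\beta$-strongly convex, and $A$ has full row rank. Of these conditions we keep only the one on $h$. We prove that the length of every trajectory is at most $\kappa$ times its initial distance to the solution set, where $\kappa$ depends only on the dimension and on $\|B\|/\beta$. Consequently, with a normalized stepsize, P-PDGD is globally exponentially stable and converges in finite time whenever a primal-dual solution exists. With a constant stepsize, it is exponentially stable on bounded sets for almost every $C$, and under additional conditions we compute the exact rate. For exceptional $C$, the residual can exceed any prescribed decreasing integrable function, even under the assumptions of Wang et al.

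## 1. Introduction

Primal-dual gradient dynamics (PDGD) go back to [1, 2]. They seek a saddle point of the Lagrangian by descent in the primal variables and ascent in the multipliers. In the partial version, P-PDGD [3], one primal block is minimized exactly. This suits frequency and voltage control in power systems, where costs may be nonsmooth and capacity limits must hold at all times [4].

Asymptotic convergence of projected PDGD is well understood; see, e.g., [5]. Exponential convergence has been obtained under additional structure. For smooth problems, [6, 7] use curvature and rank conditions, and [8] uses metric subregularity. Nonsmooth terms are treated in [9, 10] through a proximal augmented Lagrangian. In [10], either these terms are polyhedral or of group lasso type, or the constraint matrices satisfy a range condition. In [11], projected saddle flows on polyhedra are shown to converge exponentially when the saddle function is smooth, strongly convex and strongly concave. Without rank or growth conditions, the closest result is [12], which gives the residual rate $o(t^{-1/2})$ for smooth strongly convex objectives. Faster decay of the primal-dual gap is available for modified flows with time-varying coefficients [13, 14].

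For P-PDGD with nonsmooth $h$ and compact $X$ and $\Omega$, Wang et al. [4, Theorem 5] state exponential convergence at rate $\min\{\beta,\kappa_1/\alpha_m\}$, where $AA^{\mathrm T}\succeq\kappa_1I$ and $\nabla^2f\preceq\alpha_mI$. Their proof needs the reduced Lagrangian to be both strongly convex and strongly concave. It is valid for $X=\mathbb R^n$, as in their numerical example. When the constraint $x\in X$ is active, the conclusion can fail (Section 5).

This work requires only one of the two curvature conditions and allows general convex sets.

1. Every trajectory has length at most $\kappa$ times its initial distance to the equilibria (Theorem 5). No smoothness, rank condition or error bound is assumed. The residual is therefore integrable and $o(1/t)$, and no better decay holds in general.
2. With a normalized stepsize, P-PDGD is globally exponentially stable at rate $1/(2\kappa)$ and reaches an equilibrium in finite time (Theorem 6).
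3. With a constant stepsize and strongly convex $h$, exponential stability holds for almost every $C$ (Theorem 7). Under additional conditions we find the exact rate, which is at least the rate of [4] where both results apply (Theorem 8).

Several tools are borrowed. The energy in Lemma 4 is of Brayton–Moser type [15] and appears in [12] for smooth problems. Finite length of convex *gradient* flows, and the geometric idea of Lemma 2, come from the theory of self-contracted curves [16, 17]. Normalized gradient flows are studied in [18], and generic linear convergence of the proximal point method in [19]. The eigenvalue estimate in Theorem 8 follows [20]. Primal-dual trajectories can spiral, so they need not be self-contracted. The new step is inequality (7), which recovers enough of that property for the multiplier after a delay of $4/\beta$.

*Notations*: $\|\cdot\|$ is the Euclidean or spectral norm. The indicator function, normal cone and tangent cone of $\Omega$ are $\iota_\Omega$, $\mathcal N_\Omega$ and $\mathcal T_\Omega$. The conjugate of a function $\Phi$ is $\Phi^*$. The pseudoinverse of a matrix $K$ is $K^+$, and $\lambda_{\min}(K)$ is its least eigenvalue.

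## 2. Preliminaries

### 2.1. Convex analysis

The following facts are standard [21, 22]. If $\Phi$ is proper, closed and $\beta$-strongly convex, and $\xi\in\partial\Phi(q)$, then
$$\Phi(q')\ge\Phi(q)-\frac{\|\xi\|^2}{2\beta}\quad\text{for all }q'. \tag{1}$$
Moreover, $\nabla\Phi^*=(\partial\Phi)^{-1}$ is $1/\beta$-Lipschitz.

A convex function has a second-order Taylor expansion at almost every interior point of its domain (Alexandrov's theorem). A Lipschitz gradient is differentiable almost everywhere with a symmetric derivative, called the Hessian. By the area formula, a Lipschitz map $\mathbb R^p\to\mathbb R^p$ sends null sets to null sets, and the image of the set where its derivative is singular is also null.

We also use a chain rule. Let $\Phi$ be convex, let $q(t)$ be Lipschitz, and let $\xi(t)\in\partial\Phi(q(t))$ be bounded. The subgradient inequality shows that $\Phi(q(t))$ is Lipschitz. Applying it on both sides of $t$ gives $\frac{d}{dt}\Phi(q)=\xi^{\mathrm T}\dot q$ almost everywhere.

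### 2.2. Differential inclusion

A maximal monotone operator $\mathcal M$ has a closed graph. Let $\mathcal M^0(z)$ be the element of least norm in $\mathcal M(z)$.

**Lemma 1** ([23, Théorème 3.1]). *For each $z(0)\in\operatorname{dom}\mathcal M$, the inclusion $\dot z\in-\mathcal M(z)$ has a unique solution on $[0,\infty)$. It is Lipschitz and stays in $\operatorname{dom}\mathcal M$. At every $t$ its right derivative is $-\mathcal M^0(z(t))$, which is right-continuous and has nonincreasing norm. The distance between two solutions is nonincreasing.*

For these solutions, a dot denotes the right derivative.

### 2.3. Acute sequences

Put $c_\ell=(1+4\sqrt{\ell+1})^{\ell+1}$. Given points $q_0,\dots,q_N\in\mathbb R^\ell$, call an index $k<N$ *acute* if
$$(q_i-q_k)^{\mathrm T}(q_j-q_k)\ge0\quad\text{for all }i,j>k.$$
Let $\delta_k=\min_{i>k}\|q_i-q_k\|$.

**Lemma 2.** *If the points lie in a ball of radius $D$, then $\sum_{k\text{ acute}}\delta_k\le c_\ell D$.*

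*Proof.* Let $\epsilon=1/(2\sqrt{\ell+1})$. By the usual volume bound, the unit sphere has an $\epsilon$-net $\mathcal E$ with at most $(1+2/\epsilon)^\ell$ points.

Fix an acute $k$ with $\delta_k>0$. Let $g$ be the point of least norm in the convex hull of the unit vectors $a_i=(q_i-q_k)/\|q_i-q_k\|$, $i>k$. By Carathéodory's theorem, $g$ is a convex combination of at most $\ell+1$ of them. Their inner products are nonnegative, so $\|g\|^2\ge1/(\ell+1)$. Minimality gives $g^{\mathrm T}a_i\ge\|g\|^2$, hence $(g/\|g\|)^{\mathrm T}a_i\ge2\epsilon$. Thus some $e_k\in\mathcal E$ satisfies
$$e_k^{\mathrm T}(q_i-q_k)\ge\epsilon\delta_k\quad\text{for all }i>k.$$

Let $k_1<\dots<k_s$ be the indices assigned to the same $e\in\mathcal E$, and put $k_{s+1}=N$. Then
$$\epsilon\sum_{j=1}^s\delta_{k_j}\le\sum_{j=1}^se^{\mathrm T}(q_{k_{j+1}}-q_{k_j})\le2D.$$
Summing over $e$ gives the claim. ∎

## 3. Problem Formulation and Algorithm Design

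### 3.1. Optimization problem

Consider
$$J(C)=\inf_{x\in X,\,y\in\Omega}\{f(x)+h(y):Ax+By=C\}, \tag{2}$$
where $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{p\times m}$. The value function $J$ is convex, with domain $\mathcal D=AX+B\Omega$. Define
$$\varphi(\lambda)=\min_{x\in X}\{f(x)+\lambda^{\mathrm T}Ax\}.$$

**Assumption 1.** The functions $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^m\to\mathbb R$ are convex. The sets $X$ and $\Omega$ are nonempty, closed and convex. Either $X$ is bounded or $f$ is strongly convex on $X$.

**Assumption 2.** Problem (2) has an optimal solution and a Lagrange multiplier.

**Assumption 3.** For some $\beta>0$, either (a) $h$ is $\beta$-strongly convex on $\Omega$, or (b) $\varphi$ is $\beta$-strongly concave.

**Remark 1.** The problems of [4] satisfy Assumptions 1, 2 and 3(a). Condition (b) holds with $\beta=\kappa_1/\alpha_m$ if $X=\mathbb R^n$, $\nabla f$ is $\alpha_m$-Lipschitz and $AA^{\mathrm T}\succeq\kappa_1I$. In that case $h$ may be any convex function. For compact $X$, however, $\varphi$ is Lipschitz on $\mathbb R^p$ and cannot be strongly concave. The Hessian formula in [4, Lemma 2] does not account for the constraint $x\in X$.

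### 3.2. Algorithm design

With stepsize $\tau$, the dynamics are as follows.

**P-PDGD:**
$$\begin{aligned}
x&\in\arg\min_{x\in X}\{f(x)+\lambda^{\mathrm T}Ax\},\\
\dot y&\in-\tau\big(\partial h(y)+B^{\mathrm T}\lambda+\mathcal N_\Omega(y)\big),\\
\dot\lambda&=\tau(Ax+By-C).
\end{aligned} \tag{3}$$

Put $z=(y,\lambda)$, $H=h+\iota_\Omega$ and $G(\lambda)=\lambda^{\mathrm T}C-\varphi(\lambda)$. The reduced Lagrangian is
$$\hat L(y,\lambda)=H(y)+\lambda^{\mathrm T}By-G(\lambda).$$
By Assumption 1, $G$ is finite and convex, and $\partial G(\lambda)$ consists of the vectors $C-Ax$ with $x$ as in (3). Hence (3) reads $\dot z\in-\tau\mathcal M(z)$, where
$$\mathcal M(z)=\big(\partial H(y)+B^{\mathrm T}\lambda\big)\times\big(\partial G(\lambda)-By\big). \tag{4}$$
This is a subdifferential plus a skew linear map. It is therefore maximal monotone, with domain $\Omega\times\mathbb R^p$. We call $\nu(z)=\|\mathcal M^0(z)\|$ the *residual* and write $Z^*=\mathcal M^{-1}(0)$.

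We consider two stepsizes. The *constant stepsize* is $\tau=1$. The *normalized stepsize* is $\tau=(1+\|z\|)/\nu(z)$, by which we mean
$$\dot z=-(1+\|z\|)\frac{\mathcal M^0(z)}{\|\mathcal M^0(z)\|}\quad(z\notin Z^*),\qquad \dot z=0\quad(z\in Z^*). \tag{5}$$

**Remark 2.** In [4], the equation for $y$ is written with a projection onto $\mathcal T_\Omega(y)$. The projection of a vector $g$ onto this cone is the least-norm element of $g-\mathcal N_\Omega(y)$. By Lemma 1, the two forms have the same solutions.

## 4. Optimality and Exponential Convergence

We first identify the equilibria and bound the length of trajectories. The convergence rates are then derived from that bound.

### 4.1. Optimality

**Lemma 3.** *Suppose Assumption 1 holds. Then $(y^*,\lambda^*)\in Z^*$ if and only if $(x^*,y^*)$ solves (2) for some $x^*$ and $-\lambda^*\in\partial J(C)$, that is, $\lambda^*$ is a multiplier.*

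*Proof.* By (4), $0\in\mathcal M(y^*,\lambda^*)$ means that some feasible pair $(x^*,y^*)$ minimizes $f(x)+h(y)+\lambda^{*\mathrm T}(Ax+By-C)$ over $X\times\Omega$. Grouping pairs by $w=Ax+By-C$, this says that
$$f(x^*)+h(y^*)\le J(C+w)+\lambda^{*\mathrm T}w\quad\text{for all }w.$$
This is equivalent to optimality together with $-\lambda^*\in\partial J(C)$. ∎

Thus $Z^*$ is nonempty under Assumption 2. It is closed and convex because $\mathcal M$ is maximal monotone.

### 4.2. Length of trajectories

Along a solution with $\tau=1$, write $u=\dot y$, $w=\dot\lambda$ and $\nu(t)=\nu(z(t))$. Then $\nu^2=\|u\|^2+\|w\|^2$. Define
$$E(t)=\nu(t)^2/\beta-\hat L(z(t)).$$

**Lemma 4.** *Suppose Assumptions 1, 2 and 3(a) hold. For $s\le t$,*
$$E(t)+\int_s^t\nu^2\le E(s). \tag{6}$$
*For $t_1\le t_2\le t_3$ and $q_i=\lambda(t_i)$,*
$$(q_2-q_1)^{\mathrm T}(q_3-q_1)\ge\frac12\|q_2-q_1\|^2+\int_{t_1}^{t_2}\Big(s-t_1-\frac1\beta\Big)\nu(s)^2\,ds. \tag{7}$$

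*Proof.* Compare $z(\cdot+\epsilon)$ with $z(\cdot)$. Since $\partial H$ is $\beta$-strongly monotone and $\partial G$ is monotone,
$$\|z(t+\epsilon)-z(t)\|^2+2\beta\int_s^t\|y(\cdot+\epsilon)-y\|^2\le\|z(s+\epsilon)-z(s)\|^2.$$
Divide by $\epsilon^2$ and let $\epsilon\downarrow0$. Dominated convergence gives
$$\nu(t)^2+2\beta\int_s^t\|u\|^2\le\nu(s)^2.$$
The chain rule for $H$ and $G$ gives $\frac{d}{dt}\hat L(z)=-\|u\|^2+\|w\|^2$. Together these prove (6).

Now let $s\le t_3$. The vector $w(s)$ is a supergradient of $\hat L(y(s),\cdot)$ at $\lambda(s)$, so
$$w(s)^{\mathrm T}(q_3-\lambda(s))\ge\hat L(y(s),q_3)-\hat L(z(s)).$$
The vector $-u(t_3)$ is a subgradient of $\hat L(\cdot,q_3)$ at $y(t_3)$. By (1),
$$\hat L(y(s),q_3)\ge\hat L(z(t_3))-\frac{\|u(t_3)\|^2}{2\beta}\ge-E(t_3).$$
Using (6), we obtain for $s\le t_2$
$$w(s)^{\mathrm T}(q_3-\lambda(s))\ge E(s)-E(t_3)-\frac{\nu(s)^2}{\beta}\ge\int_s^{t_2}\nu^2-\frac{\nu(s)^2}{\beta}.$$
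Integrate over $s\in[t_1,t_2]$. The left side becomes
$$\tfrac12\|q_3-q_1\|^2-\tfrac12\|q_3-q_2\|^2=(q_2-q_1)^{\mathrm T}(q_3-q_1)-\tfrac12\|q_2-q_1\|^2.$$
By Fubini's theorem, the right side becomes the integral in (7). ∎

**Theorem 5.** *Suppose Assumptions 1–3 hold, and set*
$$\kappa=6c_{m+p}+16\|B\|/\beta.$$
*Every solution of (3) with $\tau=1$ converges to a point $z_\infty\in Z^*$. With $d=\operatorname{dist}(z(0),Z^*)$,*
$$\int_0^\infty\|\dot z(t)\|\,dt\le\kappa d. \tag{8}$$
*Moreover, $t\nu(t)\to0$, and for all $t>0$,*
$$\nu(t)\le16(1+\|B\|/\beta)\,d/t. \tag{9}$$

*Proof.* Lemma 4 and the argument below use only the form (4), with $H,G$ proper, closed and convex and $H$ strongly convex. Exchanging $(y,H,B)$ with $(\lambda,G,-B^{\mathrm T})$ preserves this form. Hence it suffices to treat case (a).

Let $z^*$ be the equilibrium nearest to $z(0)$. The solution stays in the ball of radius $d$ about $z^*$. Put $b=\|B\|$ and
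$$t_0=\inf\{t\ge0:\nu(t)\le2bd\}\in[0,\infty].$$

*Step 1: before $t_0$.* Let $Sz=(B^{\mathrm T}\lambda,-By)$ and $\Phi(z)=H(y)+G(\lambda)+(Sz^*)^{\mathrm T}z$. Then
$$-\dot z-S(z-z^*)\in\partial\Phi(z),\qquad\|S(z-z^*)\|\le bd.$$
The chain rule gives $\frac{d}{dt}\Phi(z)\le-\nu^2+bd\nu$. For any $s\le t$, the subgradient inequality yields
$$\dot z(s)^{\mathrm T}(z(t)-z(s))\ge\Phi(z(s))-\Phi(z(t))-bd\int_s^t\nu\ge\int_s^t(\nu^2-2bd\nu). \tag{10}$$
If $t<t_0$, the right side is nonnegative. Then $s\mapsto\|z(t)-z(s)\|$ is nonincreasing on $[0,t]$.

Take $0\le s_0<\dots<s_N<t_0$ and $q_k=z(s_k)$. For $k<i\le j$ we have $\|q_j-q_i\|\le\|q_j-q_k\|$, that is,
$$2(q_i-q_k)^{\mathrm T}(q_j-q_k)\ge\|q_i-q_k\|^2.$$
Every index is therefore acute. Taking $i=k+1$ gives $\delta_k\ge\frac12\|q_{k+1}-q_k\|$. Apply Lemma 2 and take the supremum over partitions to get
$$\int_0^{t_0}\nu\le2c_{m+p}d.$$

*Step 2: after $t_0$.* Suppose $t_0<\infty$. Put $t_k=t_0+4k/\beta$, $\nu_k=\nu(t_k)$ and $q_k=\lambda(t_k)$. Right-continuity gives $\nu_0\le2bd$. Call $k$ *slow* if $\nu_{k+1}\ge\nu_k/2$, and *fast* otherwise.

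For fast $k$ we have $\nu_k\le2(\nu_k-\nu_{k+1})$. Hence $\sum_{\text{fast}}\nu_k\le2\nu_0\le4bd$.

For slow $k$ and $i>k$, split the following integral at $t_k+1/\beta$ and discard the nonnegative part beyond $t_{k+1}$:
$$\int_{t_k}^{t_i}\Big(s-t_k-\frac1\beta\Big)\nu(s)^2ds\ge-\frac{\nu_k^2}{2\beta^2}+\frac{9\nu_k^2}{8\beta^2}\ge\frac{\nu_k^2}{2\beta^2}.$$
By (7), for $k<i\le j$,
$$(q_i-q_k)^{\mathrm T}(q_j-q_k)\ge\frac12\|q_i-q_k\|^2+\frac{\nu_k^2}{2\beta^2}.$$
So $k$ is acute, and $j=i$ gives $\|q_i-q_k\|\ge\nu_k/\beta$. Applying Lemma 2 to $q_0,\dots,q_N$ and letting $N\to\infty$ gives $\sum_{\text{slow}}\nu_k\le\beta c_pd$. Therefore
$$\int_{t_0}^\infty\nu\le\frac4\beta\sum_k\nu_k\le(4c_p+16b/\beta)d.$$

Steps 1 and 2 prove (8), so $z(t)$ converges. Since $\nu$ is nonincreasing and integrable, $t\nu(t)\le2\int_{t/2}^t\nu\to0$. The limit lies in $Z^*$ because the graph of $\mathcal M$ is closed.

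*Step 3: proof of (9).* If $\nu(t)\ge4bd$, the last integrand in (10) is at least $\nu(t)^2/2$. Integrating (10) over $s\in[0,t]$ then gives $2d^2\ge t^2\nu(t)^2/4$. Thus, for every $t>0$,
$$\nu(t)\le\max\{4bd,\,3d/t\}.$$
This proves (9) for $t\le4/\beta$. It also gives $\nu(1/\beta)\le4(b+\beta)d$. For $t>4/\beta$, apply (7) at the times $1/\beta,t,t$:
$$2d^2\ge\frac12\Big(t-\frac2\beta\Big)^2\nu(t)^2-\frac{\nu(1/\beta)^2}{2\beta^2}.$$
Hence $t^2\nu(t)^2\le80(1+b/\beta)^2d^2$, which proves (9). ∎

**Remark 3.** Let $V(z)$ be the length of the trajectory starting at $z$. Theorem 5 says that $V$ is a Lyapunov function with
$$\operatorname{dist}(z,Z^*)\le V(z)\le\kappa\operatorname{dist}(z,Z^*),\qquad\dot V=-\|\dot z\|. \tag{11}$$
Any error bound $\nu(z)\ge\psi(\operatorname{dist}(z,Z^*))$, with $\psi$ nondecreasing, therefore gives $\dot V\le-\psi(V/\kappa)$. When both curvature conditions hold, $\mathcal M$ is strongly monotone and $\psi$ can be taken linear. This recovers exponential convergence, with other constants, wherever the proof in [4] applies.

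### 4.3. Exponential convergence

**Theorem 6.** *Suppose Assumptions 1–3 hold, and let $a=\operatorname{dist}(0,Z^*)$. For every $z(0)\in\Omega\times\mathbb R^p$, the normalized dynamics (5) have a unique locally absolutely continuous solution. It reaches a point $z_\infty\in Z^*$ by time $\kappa\operatorname{dist}(z(0),Z^*)$, and for all $t\ge0$,*
$$\|z(t)-z_\infty\|\le\kappa e^{a}\,e^{-t/(2\kappa)}\operatorname{dist}(z(0),Z^*).$$

*Proof.* Let $\bar z$ be the solution with $\tau=1$ and the same initial point. Define
$$\chi(s)=\int_0^s\frac{\nu(\bar z)}{1+\|\bar z\|}.$$
This function is locally bi-Lipschitz while $\bar z\notin Z^*$, and it is bounded by (8). The curve $\bar z\circ\chi^{-1}$, continued by the constant $z_\infty$, solves (5).

Conversely, let $z$ solve (5). The function $\nu$ is lower semicontinuous, so $\tau(z)$ is bounded on compact time intervals on which $z\notin Z^*$. Put $s(t)=\int_0^t\tau(z)$. Both $z(t)$ and $\bar z(s(t))$ solve $\dot q\in-\tau(z(t))\mathcal M(q)$, so they coincide by monotonicity. It follows that $\chi(s(t))=t$. Once $z$ reaches an equilibrium, monotonicity keeps it there. This proves uniqueness.

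Let $d=\operatorname{dist}(z(0),Z^*)$. Until arrival, (11) gives $\dot V=-(1+\|z\|)\le-1$. Hence arrival occurs by time $\kappa d$.

Let $t_1$ be the first time at which $\operatorname{dist}(z,Z^*)\le2a$. Before $t_1$,
$$\|z\|\ge\operatorname{dist}(z,Z^*)-a\ge\tfrac12\operatorname{dist}(z,Z^*)\ge V/(2\kappa).$$
Thus $V\le\kappa de^{-t/(2\kappa)}$ on $[0,t_1]$. At $t_1$ we have $V\le2\kappa a$, so $V=0$ after $t_1+2\kappa a$. Between these two times,
$$V\le\kappa de^{-t_1/(2\kappa)}\le\kappa de^ae^{-t/(2\kappa)}.$$
Finally, $\|z-z_\infty\|\le V(z)$. ∎

**Remark 4.** A convergent flow can always be accelerated if its speed is unrestricted. In (5) the speed is prescribed, and it is bounded along each trajectory. Under this restriction, finite-time convergence is equivalent to finite length. Multiplying the right side of (5) by a constant multiplies the rate by that constant. If $f$ is strongly convex, $x$ is a Lipschitz function of $\lambda$ and inherits the convergence.

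We return to $\tau=1$. When $Z^*=\{z^*\}$, define the *decaying rate* $\rho(C)$ as the supremum of all $r\ge0$ with the following property. For every $D>0$ there is $M_D$ such that
$$\|z(t)-z^*\|\le M_De^{-rt}\|z(0)-z^*\|\quad\text{whenever }t\ge0,\ \|z(0)-z^*\|\le D. \tag{12}$$
For compact $X$ and $\Omega$, $\dot\lambda$ is bounded. The dependence of $M_D$ on $D$ is then unavoidable if $r>0$.

**Theorem 7.** *Suppose Assumptions 1 and 3(a) hold, and let $\tau=1$. At every $C\in\operatorname{int}\mathcal D$ where $J$ has a second-order expansion, hence at almost every $C\in\mathcal D$, the equilibrium is unique and*
$$\rho(C)\ge\frac\beta2\left(1-\frac1{\sqrt{1+4\theta/\beta}}\right)>0,\qquad\theta=\frac1{\|\nabla^2J(C)\|}\in(0,\infty].$$

*Proof.* The objective is coercive on $X\times\Omega$, so (2) has a solution. Its $y$-component is unique by strong convexity. By Lemma 3, there is exactly one equilibrium, with $\lambda^*=-\nabla J(C)$.

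Along a solution, $w=Ax+By-C$ and $\hat L(z)=f(x)+h(y)+\lambda^{\mathrm T}w$ for a minimizer $x$ in (3). Hence
$$\hat L(z)\ge J(C+w)+\lambda^{\mathrm T}w. \tag{13}$$
If $(x',y')$ is feasible for the right-hand side $C+w'$, then $f(x')+h(y')+\lambda^{\mathrm T}w'\ge\hat L(y',\lambda)$. By (1), for every $w'$,
$$\hat L(z)\le J(C+w')+\lambda^{\mathrm T}w'+\|u\|^2/(2\beta). \tag{14}$$
Put $W=E+J(C)$. Taking $w'=0$ gives $W\ge\nu^2/(2\beta)$.

Choose $k>0$ with $k(1+k)<\theta/\beta$. Take $w'=(1+k)w$ and eliminate $\lambda^{\mathrm T}w$ between (13) and (14):
$$\begin{aligned}
k\big(J(C)-\hat L(z)\big)&\le\frac{\|u\|^2}{2\beta}+J(C+(1+k)w)-(1+k)J(C+w)+kJ(C)\\
&=\frac{\|u\|^2}{2\beta}+\frac{k(1+k)}2w^{\mathrm T}\nabla^2J(C)w+o(\|w\|^2).
\end{aligned}$$
There is $\delta>0$ such that the last expression is at most $\nu^2/(2\beta)$ when $\|w\|\le\delta$. In that case
$$W\le\frac{\nu^2}{2r},\qquad r=\frac{k\beta}{2k+1}.$$

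Let $d=\|z(0)-z^*\|\le D$ and $s=\max\{1,\kappa D/\delta\}$. By (8), $\nu(t)\le\kappa d/t$, so $\nu\le\min\{\kappa d,\delta\}$ from time $s$ on. Since $W$ is nonincreasing, (6) gives
$$\big(1+2r(t'-t)\big)W(t')\le W(t)\quad\text{for }t'\ge t\ge s.$$
Subdividing $[s,t]$ and passing to the limit yields $W(t)\le W(s)e^{-2r(t-s)}$. Therefore
$$\nu(t)\le\kappa d\sqrt{\beta/r}\,e^{-r(t-s)}.$$
Integration from $t$ to infinity proves (12) for $t\ge s$. For $t<s$, use $\|z(t)-z^*\|\le d$. Finally, let $2k+1$ increase to $\sqrt{1+4\theta/\beta}$. ∎

### 4.4. Decaying rate

Suppose that $f$ is strongly convex on $X$ and that Assumption 3(a) holds. Then $\varphi$ and $H^*$ have Lipschitz gradients. Call an equilibrium *regular* if the Hessians
$$\Gamma=-\nabla^2\varphi(\lambda^*),\qquad K=\nabla^2H^*(-B^{\mathrm T}\lambda^*)$$
exist and $\Sigma=\Gamma+BKB^{\mathrm T}$ is positive definite. Kinks and active set constraints are allowed. Note that $\Gamma\succeq0$ and $0\preceq K\preceq I/\beta$.

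Let $\Pi$ be the orthogonal projector onto $\operatorname{range}K$, and define
$$\Lambda=\begin{pmatrix}K^+&\Pi B^{\mathrm T}\\-B&\Gamma\end{pmatrix}\quad\text{on }\operatorname{range}K\times\mathbb R^p.$$

**Theorem 8.** *Suppose Assumptions 1 and 3(a) hold and $f$ is strongly convex on $X$.*

1. *A regular equilibrium is the only equilibrium. With $\mu=\lambda_{\min}(\Gamma)$,*
$$\rho(C)=\min\operatorname{Re}\operatorname{spec}\Lambda\ \ge\ \min\Big\{\beta,\ \frac{\beta+\mu}2,\ \lambda_{\min}(\Sigma)\Big\}. \tag{15}$$
2. *Suppose that $B$ has full column rank, or that $H$ is a sum of functions of single coordinates and $B$ has no zero column. Then the equilibrium is regular for almost every $C\in\mathcal D$.*

*Proof.* The multipliers are the solutions of $\Psi(\lambda)=C$, where
$$\Psi(\lambda)=\nabla\varphi(\lambda)+B\nabla H^*(-B^{\mathrm T}\lambda).$$

For 1), the derivative of $\Psi$ at $\lambda^*$ is $-\Sigma$. Thus $\lambda^*$ is isolated in the convex set of multipliers, and the equilibrium is unique.

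*Eigenvalue bound.* Let $(e_1,e_2)$ be an eigenvector of $\Lambda$ with eigenvalue $\sigma$. The two block equations give
$$\bar e_1^{\mathrm T}K^+e_1+\bar e_2^{\mathrm T}\Gamma e_2=\sigma\|e_1\|^2+\bar\sigma\|e_2\|^2.$$
Hence $\operatorname{Re}\sigma\ge0$. If $\sigma$ is not real, then $\|e_1\|=\|e_2\|$ and $\operatorname{Re}\sigma\ge(\beta+\mu)/2$. If $\sigma\in[0,\beta)$, then $(K^+-\sigma I)^{-1}\succeq K$ on $\operatorname{range}K$. Eliminating $e_1$ gives $e_2\ne0$ and $\sigma\|e_2\|^2\ge\bar e_2^{\mathrm T}\Sigma e_2$. This proves the inequality in (15). Write $\sigma_0=\min\operatorname{Re}\operatorname{spec}\Lambda>0$.

*Linearization.* At every time, $y=\nabla H^*(-B^{\mathrm T}\lambda-u)$ and $w=\nabla\varphi(\lambda)+By-C$. With $\epsilon=\|z-z^*\|+\nu$, this gives
$$\begin{aligned}
y-y^*&=-K\big(B^{\mathrm T}(\lambda-\lambda^*)+u\big)+o(\epsilon),\\
w&=B(y-y^*)-\Gamma(\lambda-\lambda^*)+o(\epsilon).
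\end{aligned}$$
For $\zeta=(\Pi(y-y^*),\lambda-\lambda^*)$, it follows that
$$z-z^*=\zeta+o(\epsilon),\qquad\dot\zeta=-\Lambda\zeta+o(\epsilon). \tag{16}$$

*Lower bound on $\rho$.* Let $0<r<\sigma_0$, and fix $t_1>1$ with $\|e^{-\Lambda(t_1-1)}\|<e^{-rt_1}$. Put $d=\|z(0)-z^*\|$. By (8), $\epsilon\le(1+\kappa)d$ on $[1,t_1]$. Variation of constants in (16) gives, for small $d$,
$$\|z(t_1)-z^*\|\le\|e^{-\Lambda(t_1-1)}\|d+o(d)\le e^{-rt_1}d.$$
Iterating, and using that the distance to $z^*$ is nonincreasing, proves (12) near $z^*$. All solutions with $d\le D$ enter this neighborhood within a common time. Indeed, $\nu(t)\le\kappa D/t$, while $\nu$ is bounded away from zero on compact sets that exclude $z^*$. Hence $\rho(C)\ge\sigma_0$.

*Upper bound on $\rho$.* Suppose (12) holds for $r$ and $D=1$. Given $\zeta_0=(y_0,\lambda_0)\in\operatorname{range}K\times\mathbb R^p$ and a small $\eta>0$, start at
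$$y(0)=\nabla H^*(-B^{\mathrm T}\lambda^*+\eta K^+y_0),\qquad\lambda(0)=\lambda^*+\eta\lambda_0.$$
Then $z(0)-z^*=\eta\zeta_0+o(\eta)$, and $\mathcal M(z(0))$ contains a vector of norm $O(\eta)$. So $\epsilon=O(\eta)$ at all times. By (16), $z(t)-z^*=\eta e^{-\Lambda t}\zeta_0+o(\eta)$ for each fixed $t$. Letting $\eta\downarrow0$ in (12) gives $\|e^{-\Lambda t}\|\le M_1e^{-rt}$. Hence $r\le\sigma_0$.

For 2), the preimage of a null set under a surjective linear map is null. Apply this to $\lambda\mapsto-B^{\mathrm T}\lambda$, or to each of its coordinates in the separable case. Both Hessians then exist for almost every $\lambda$. Since $\Psi$ is Lipschitz, the area formula shows that it maps the points where a Hessian fails to exist or $\Sigma$ is singular to a null set. Equilibria exist for almost every $C\in\mathcal D$ by Theorem 7, so the claim follows. ∎

**Remark 5.** Under the assumptions of [4] with $x^*\in\operatorname{int}X$, we have $\Gamma=A(\nabla^2f(x^*))^{-1}A^{\mathrm T}$, so $\mu\ge\kappa_1/\alpha_m$. Since $\lambda_{\min}(\Sigma)\ge\mu$, the bound (15) is at least $\min\{\beta,\kappa_1/\alpha_m\}$.

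## 5. Illustrative Examples

The first two examples share a construction. Let $F$ be continuously differentiable and $1$-strongly convex on $I=[-R,R]$. Put $q(\xi)=4F(\xi)-\xi^2+k$, with $k$ so large that $q>0$ and $\sqrt q$ is $1$-Lipschitz. Since $q$ is $2$-strongly convex,
$$\Big(\frac{\sqrt{q(\xi)}+\sqrt{q(\xi')}}2\Big)^2\ge\frac{q(\xi)+q(\xi')}2-\frac{(\xi-\xi')^2}4\ge q\Big(\frac{\xi+\xi'}2\Big).$$
Thus $\sqrt q$ is convex. Take $A=(1\ \ 0)$, $B=1$, $\Omega=[-1,1]$, and
$$X=\{x\in\mathbb R^2:x_1\in I,\ \sqrt{q(x_1)}\le x_2\le1+\max\nolimits_I\sqrt q\},$$
$$f(x)=\tfrac14\|x\|^2,\qquad h(y)=\tfrac12y^2+(1+\max\nolimits_I|F'|)\,|y|.$$

For $|C|<R$, all four assumptions of [4] hold. The minimum of $f$ over $X$ at fixed $x_1$ is $F(x_1)+k/4$. Hence the unique equilibrium is $(0,-F'(C))$. Moreover, $(y,\lambda)=(0,-F'(\xi(t)))$ solves (3) with $\tau=1$ and $x_1=\xi$ whenever
$$\frac{d}{dt}F'(\xi(t))=C-\xi(t). \tag{17}$$

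**Example 1 (integrability is best possible).** Let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing and integrable. Define
$$\xi(t)=(\omega(0)+1)e^{-t}+\int_0^te^{s-t}\omega(s)\,ds.$$
Then $\xi$ is integrable, $\xi>\omega$, and $-\xi\le\dot\xi<0$ almost everywhere.

Put $R=\xi(0)$, and define a continuous odd function $F'$ by $F'(\xi(t))=\int_t^\infty\xi$. Since $\int_s^t\xi\ge\xi(s)-\xi(t)$ for $s\le t$, the function $F$ is $1$-strongly convex. Equation (17) holds with $C=0$. Therefore
$$|Ax(t)+By(t)-C|\ge\omega(t),\qquad|\lambda(t)-\lambda^*|\ge\int_t^\infty\omega.$$
The choice $\omega(t)=(1+t)^{-2}$ contradicts [4, Theorem 5] as stated. By Theorem 6, the normalized dynamics solve each of these problems in finite time.

**Example 2 (the exceptional set can contain any null set).** Let $N\subset(-1,1)$ be a null set. Choose open sets $U_j\supset N$ of measure $|U_j|\le2^{-j}$, and put $R=1$ and
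$$F'(\xi)=\xi+\sum_{j\ge1}|U_j\cap(-1,\xi)|.$$
At each $C\in N$, the difference quotients of $F'$ tend to $+\infty$. A nonconstant solution of (17) satisfies $|\dot\lambda|\le|\lambda-\lambda^*|$, so it never reaches $\lambda^*$. As it converges, $|\dot\lambda|=o(|\lambda-\lambda^*|)$. Hence $|\lambda(t)-\lambda^*|=e^{-o(t)}$, and $\rho(C)=0$ for every $C\in N$.

**Example 3 (curvature and dimension).** Take $X=\{0\}$, $\Omega=\mathbb R$, $B=b>0$, $C=0$ and $h(y)=\beta y^2/2$. Then
$$-\frac{d}{dt}\|z\|=\frac{\beta y^2}{\|z\|}\le\beta|y|\le\frac\beta b\,\nu.$$
The length is at least $(b/\beta)\|z(0)\|$. So the term $16\|B\|/\beta$ in $\kappa$ is sharp up to its numerical factor.

If instead $b=1$ and $h(y)=y^4/4$, the same calculation gives $\frac{d}{dt}\|z\|^{-1}\le\|\dot z\|$ in any time parametrization. Nonzero solutions of (5) then satisfy $\|z(t)\|\ge c/(1+t)$ for some $c>0$. Strict convexity therefore cannot replace Assumption 3.

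Finally, take $B=0$, $C=0$, $A=I$, $X=\mathbb R^p$ and $f(x)=\frac12\sum_iM^ix_i^2$, with $y(0)=y^*$. One solution is $\lambda_i(t)=e^{-t/M^i}$. Its initial distance is $\sqrt p$, and its length tends to $p$ as $M\to\infty$. Hence $\kappa$ must depend on the dimension.

**Example 4 (voltage control).** In our notation, the voltage control problem of [4] has $B=-I$, $\beta=1$ and $\mu\approx0.0017$, and the rate guaranteed there is $\mu$. Consider any loading for which no reactive power limit is reached at equilibrium. Then $K=I$, and $\Lambda$ splits into blocks $\begin{pmatrix}1&-1\\1&g\end{pmatrix}$, where $g$ ranges over the eigenvalues of $\Gamma$. The block with $g=\mu$ attains the bound in (15). Thus $\rho(C)=(1+\mu)/2>1/2$.

## 6. Conclusion

This paper shows that one curvature condition bounds the length of every P-PDGD trajectory by a fixed multiple of its initial distance to the solution set. With a normalized stepsize, this gives global exponential stability and finite-time convergence for nonsmooth objectives and general convex set constraints. With a constant stepsize and strongly convex $h$, exponential stability holds for almost every right-hand side, while integrability of the residual is the best guarantee valid for all of them.

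Two limitations remain. The dimensional constant in $\kappa$ is far above the lower bound $\sqrt p$. Also, the normalized stepsize is a scalar shared by all components, so a fully distributed implementation needs further analysis.

## References

[1] K. J. Arrow, L. Hurwicz, H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] T. Kose. Solutions of saddle value problems by differential equations. *Econometrica* 24 (1956), 59–70.

[3] N. Li, C. Zhao, L. Chen. Connecting automatic generation control and economic dispatch from an optimization view. *IEEE Trans. Control Netw. Syst.* 3 (2016), 254–264.

[4] Z. Wang, W. Wei, C. Zhao, Z. Zheng, Y. Zhang, F. Liu. Exponential stability of partial primal-dual gradient dynamics with nonsmooth objective functions. arXiv:2003.07714, version of March 2020.

[5] A. Cherukuri, E. Mallada, J. Cortés. Asymptotic convergence of constrained primal-dual dynamics. *Systems Control Lett.* 87 (2016), 10–15.

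[6] G. Qu, N. Li. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Syst. Lett.* 3 (2019), 43–48.

[7] M. Li, L. Zhu, M. Nagahara. A common Lyapunov matrix approach to the exponential stability of augmented primal-dual gradient flow as LPV systems. arXiv:2604.15624.

[8] S. Liang, L. Y. Wang, G. Yin. Exponential convergence of distributed primal-dual convex optimization algorithm without strong convexity. *Automatica* 105 (2019), 298–306.

[9] N. K. Dhingra, S. Z. Khong, M. R. Jovanović. The proximal augmented Lagrangian method for nonsmooth composite optimization. *IEEE Trans. Autom. Control* 64 (2019), 2861–2868.

[10] I. K. Ozaslan, P. Patrinos, M. R. Jovanović. Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems. arXiv:2408.15969.

[11] P. You, Y. Liu, E. Mallada. A function-centric analysis of saddle flow dynamics: stability and algorithm design. arXiv:2409.05290.

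[12] S. K. Niederländer. On the Arrow–Hurwicz differential system for linearly constrained convex minimization. arXiv:2301.00177.

[13] H. Luo. A primal-dual flow for affine constrained convex optimization. arXiv:2103.06636.

[14] V. Apidopoulos, C. Molinari, J. Peypouquet, S. Villa. Preconditioned primal-dual dynamics in convex optimization: non-ergodic convergence rates. arXiv:2506.00501.

[15] R. K. Brayton, J. K. Moser. A theory of nonlinear networks I. *Quart. Appl. Math.* 22 (1964), 1–33.

[16] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38 (1991), 211–227.

[17] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25 (2015), 1211–1239.

[18] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica* 42 (2006), 1993–2000.

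[19] R. T. Rockafellar. Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm. *Comput. Optim. Appl.* 86 (2023).

[20] M. Benzi, V. Simoncini. On the eigenvalues of a class of saddle point matrices. *Numer. Math.* 103 (2006), 173–196.

[21] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[22] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[23] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
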